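# Parallel Coordinate Descent Is Exactly Optimal for Gaussian Least Squares with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent for the Lasso repeatedly reads a design matrix which does not fit in cache. We prove that this cost is unavoidable. For least squares with an $n\times d$ Gaussian design, $d/n\to\beta<1$, we find the exact limiting loss attainable in $p$ passes by any algorithm with $o(n^2)$ bits of memory, and the exact price of reading $P$ columns in parallel. Both limits are attained by cyclic Shotgun with one momentum term, which needs nearly linear memory. A finite-size version shows that the Lasso with condition number $\kappa$ requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes, even with memory of order $\epsilon^3d^2/\kappa$. The lower bounds are unconditional and allow unlimited computation.

## 1. Introduction

Bradley et al. (2011) showed that Shotgun, which updates $P$ coordinates at once, needs about $1/P$ as many iterations as sequential coordinate descent, up to $P\approx d/\rho$. Here $\rho$ is the spectral radius of $A^TA$. Later work sharpened and accelerated this guarantee (Richtárik & Takáč, 2016; Fercoq & Richtárik, 2015).

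Their experiments exposed a second limit. Eight cores gave speedups in time of only two to four, because every update fetches a new column from main memory. They identified this as the *memory wall*.

One might hope that a better algorithm could do more with each fetch. It could keep many columns in cache, learn a preconditioner, or maintain a nonlinear sketch. We show that on Gaussian designs, until memory has quadratic size, no such idea improves even the leading constant. For a unit vector $y$, the best squared residual after $p$ passes tends to $1/S_\beta(p)$, where

$$S_\beta(p)=\sum_{i=0}^{p-1}\frac{(-\beta(p-i))^i}{i!}\,e^{\beta(p-i)}.\tag{1}$$

Earlier lower bounds for iterative solvers restrict how the matrix is used. They allow gradients or matrix-vector products (Nemirovski & Yudin, 1983; Simchowitz et al., 2018; Braverman et al., 2020), or products combined with separable nonlinearities (Celentano et al., 2020). Arjevani and Shamir (2015) prove a $\sqrt\kappa\log(1/\epsilon)$ bound on communication rounds under a span condition. Their bound for unrestricted algorithms covers one round.

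The closest memory lower bounds concern a single pass (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). Related results treat multi-pass parity learning (Lyu et al., 2023), oracle access to convex functions (Marsden et al., 2022; Menart et al., 2026), and total communication for linear systems (Vempala et al., 2020). To our knowledge, ours is the first proof that the accelerated rate is optimal among unrestricted multi-pass solvers, and the first exact characterization of their loss.

In Sec. 2, we define the model. In Sec. 3, we give the algorithm and prove that it is optimal. As in Simchowitz et al. (2018), the proof tracks information about a hidden vector, and as in Dagan et al. (2019), that vector is orthogonal to the data. The new step is a sharp limit on the information which a block of columns can supply over *all* of its visits. In Sec. 4, we derive the bound for the Lasso.

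## 2. Loss Minimization with Bounded Memory

The Lasso minimizes

$$F(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_1,$$

where $A\in\mathbb R^{n\times d}$ has columns $a_1,\dots,a_d$. Let $\kappa$ be the condition number of $A^TA$. In the *Gaussian design*, the entries of $A$ are independent $N(0,1/n)$, and $y$ is a fixed unit vector known to the algorithm.

Except in Sec. 3.3, we take $d<n$ and put $\gamma=1-d/n$. The least-squares residual $r^*$ is the projection of $y$ onto the uniformly random subspace $\ker A^T$. For $\eta\le1/2$, Dasgupta and Gupta (2003) give

$$\Pr\big(\,|\,\|r^*\|^2-\gamma\,|>\eta\gamma\,\big)\le2e^{-\eta^2\gamma n/6}.\tag{2}$$

### 2.1. Algorithms and Protocols

The matrix is read-only, and the only writable storage is a *state* of $M$ bits. Columns are read exactly. All functions below are arbitrary measurable functions. They may depend on $y$, the time, the column index, and a free random string.

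A **streaming algorithm** makes $p$ passes over $a_1,\dots,a_d$. At each column, it replaces the state by a function of the state and that column. The columns are exchangeable, so shuffling them once changes nothing.

A **$P$-parallel algorithm** reads, in each iteration, a batch of at most $P$ columns. The batches may follow any schedule independent of $A$, including Shotgun's random sampling. Each processor sees the state and one column, and computes an increment in a finite abelian group of order at most $2^M$. The new state is a function of the old state and the sum of the increments. This models atomic additions to shared vectors.

Both are special cases of a **protocol**. Here the columns are partitioned into blocks $A_1,\dots,A_L$. In round $t\le T$, each block $j$ in a prescribed set writes a message $m_{j,t}$. The message is a function of $A_j$ and the transcript $\Pi_{t-1}$ of earlier rounds. Messages have fixed lengths totaling at most $C$ bits.

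Like Shotgun, an algorithm keeps track of its residual. It reports a vector $\hat r$ computed from its final state or transcript. Its **loss** is $\|\hat r\|^2$ if $\|\hat r-(y-Ax)\|\le1/n$ for some $x$, and is infinite otherwise. Our algorithm also reports $x$. Corollary 4.2 covers algorithms which report only $x$.

### 2.2. Tools

Logarithms are natural. We write $D(X\|\nu)$ for the relative entropy of the law of $X$ with respect to $\nu$. We write $D(X|Z\,\|\,\nu)$ for its average over the conditional laws given $Z$. The Donsker–Varadhan formula states

$$D(X\|\nu)=\sup_f\big\{\mathbf Ef(X)-\log\textstyle\int e^f\,d\nu\big\},\tag{3}$$

and bounded continuous $f$ suffice.

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^n$, and $\sigma_V$ the uniform law on the unit sphere of a subspace $V$. Let $\mu$ be the uniform law on subspaces of a given dimension. Since $\int e^{\langle u,v\rangle}d\sigma(v)\le e^{\|u\|^2/2n}$, formula (3) gives, for any random unit vector $v$,

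$$D(v\|\sigma)\ge\tfrac n2\|\mathbf Ev\|^2.\tag{4}$$

We also use a classical inequality for the volumes of sections of a star body. We state it for the body with radial function $g^{1/k}$.

**Theorem 2.1** (Busemann & Straus, 1960; Grinberg, 1991; see Gardner, 2007, for nonconvex sets). *For $1\le k<n$ and positive continuous $g$ on the sphere, with $V$ ranging over $k$-dimensional subspaces,*

$$\int\Big(\int g\,d\sigma_V\Big)^n d\mu(V)\le\Big(\int g^{n/k}\,d\sigma\Big)^k.$$

## 3. Optimal Parallel Coordinate Descent

In this section, $n\to\infty$ and $d/n\to\beta\in(0,1)$. Suppose $d=KP$ for a fixed integer $K$, and put $\alpha=\beta/K$. Define $s_t=s_t(\alpha,K)$ by $s_t=0$ for $t<0$ and

$$s_t=1+\alpha\,(s_{t-1}+\dots+s_{t-K})\qquad(t\ge0).\tag{5}$$

Thus $s_t=(1+\alpha)s_{t-1}-\alpha s_{t-K-1}$ for $t\ge1$.

Alg. 1 runs Shotgun cyclically and adds a multiple of the displacement over the last full pass.

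> **Algorithm 1.** Shotgun with pass momentum
>
> Split the columns into $K$ blocks of size $P$. Set $x^{(0)}=0$ and $r^{(0)}=y$.
>
> For $t=1,\dots,T$:
>
> 1. Let $j(t)$ be the next block in cyclic order. Set $\tau_t=\alpha s_{t-K-1}/s_t$, which is zero in the first pass.
> 2. In parallel for $i$ in block $j(t)$, set $\delta x_i=(s_{t-1}/s_t)\,a_i^Tr^{(t-1)}$. Other entries of $\delta x$ are zero.
> 3. Set $x^{(t)}=x^{(t-1)}+\delta x+\tau_t(x^{(t-1)}-x^{(t-K-1)})$.
> 4. Set $r^{(t)}=r^{(t-1)}-\sum_i\delta x_i\,a_i+\tau_t(r^{(t-1)}-r^{(t-K-1)})$.

This is a linear, blockwise form of approximate message passing (Donoho et al., 2009; Manoel et al., 2015). For $K=1$, it is a heavy-ball method tuned to the Marchenko–Pastur law, as in Pedregosa and Scieur (2020).

**Theorem 3.1.** *Fix $K$ and $T$. Alg. 1 is a $P$-parallel algorithm with $O(n\log n)$ bits of memory, and its loss tends to $1/s_T$ in probability.*

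**Proof:** Let $W_j=A_jA_j^T$. In exact arithmetic, $r^{(t)}=y-Ax^{(t)}=Z_ty/s_t$. Here $Z_t$ is the polynomial in $W_1,\dots,W_K$ given by $Z_t=0$ for $t<0$, $Z_0=1$, and

$$Z_t=(1+\alpha-W_{j(t)})Z_{t-1}-\alpha Z_{t-K-1}.\tag{6}$$

Independent Wishart matrices are asymptotically free, and each $W_j$ converges to the free Poisson law of rate $\alpha$ (see Mingo & Speicher, 2017). The monic orthogonal polynomials of this law are

$$H_0=1,\qquad H_1=w-\alpha,\qquad H_{k+1}=(w-1-\alpha)H_k-\alpha H_{k-1},$$

and $H_k$ has squared norm $\alpha^k$.

Call $H_{k_1}(W_{j_1})\cdots H_{k_m}(W_{j_m})$ a *word* if all $k_i\ge1$ and adjacent $j_i$ differ. The empty word is $1$. Words form a basis of the polynomials. By freeness, they are orthogonal for $\langle X,Y\rangle=\lim\frac1n\operatorname{tr}X^TY$, with squared norms $\alpha^{k_1+\dots+k_m}$.

Let $U_j$ be the linear map which raises $k_1$ by one if the word starts with block $j$, and otherwise prepends $H_1(W_j)$. Then $\|U_jY\|^2=\alpha\|Y\|^2$. The ranges of the $U_j$ are orthogonal to each other and to $1$. If $X$ contains no word starting with $j$, and $Y$ is arbitrary, the recurrence for $H_k$ gives

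$$W_jX=(U_j+\alpha)X,\qquad W_jU_jY=(U_j+1+\alpha)U_jY+\alpha Y.$$

We claim that $Z_t=1-\sum_{u=t-K+1}^{t}U_{j(u)}Z_{u-1}$ for $t\ge0$. This holds at $t=0$. Assume it for $t-1$, and let $j=j(t)=j(t-K)$. Then $Z_{t-1}=X-U_jZ_{t-K-1}$ with $X$ as above, so

$$W_jZ_{t-1}=(U_j+\alpha)(Z_{t-1}-Z_{t-K-1}).$$

Now (6) gives $Z_t=Z_{t-1}-U_jZ_{t-1}+U_jZ_{t-K-1}$, proving the claim.

By orthogonality, $\|Z_t\|^2$ obeys (5) and so equals $s_t$. By rotation invariance, we may take $y$ uniformly random. Since $Z_T$ has bounded operator norm with high probability, $\|Z_Ty\|^2-\frac1n\operatorname{tr}Z_T^TZ_T\to0$ in probability. Hence $\|r^{(T)}\|^2\to1/s_T$.

The algorithm stores $O(K)$ vectors. With high probability it applies $T$ linear maps of bounded norm, so $O(\log n)$ bits per entry keep the rounding error below $1/n$. $\blacksquare$

### 3.1. Optimality Analysis

We say that a class of algorithms has *optimal loss* $\ell$ if two conditions hold for every $\delta>0$. Some algorithm has loss at most $\ell+\delta$ with probability tending to one. Every algorithm has loss at least $\ell-\delta$ with probability tending to one.

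Our main result identifies this value.

**Theorem 3.2.** *Consider the Gaussian design with $d/n\to\beta\in(0,1)$. Let $M/(n\log n)\to\infty$ and $M/n^2\to0$. Fix $K,T,p\ge1$.*

*(a) For $P=d/K$, the optimal loss of $P$-parallel algorithms with $T$ iterations is $1/s_T(\beta/K,K)$.*

*(b) The optimal loss of streaming algorithms with $p$ passes is $1/S_\beta(p)$.*

Neither value depends on $M$. A cache holding $n^{0.99}$ columns is worth no more than one holding $\log n$ vectors. Part (a) also shows that no data-independent schedule beats the cyclic one.

The proof rests on a simple observation. If $A^Tv=0$, then every residual $r$ satisfies $\langle r,v\rangle=\langle y,v\rangle$. So if $v$ is slightly correlated with $y$, the direction of a short residual is more strongly correlated with $v$. Reducing the loss therefore requires learning about $v$.

We first put Theorem 2.1 in entropic form, using the duality of Carlen and Cordero-Erausquin (2009).

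**Lemma 3.3.** *Let $V$ be a random subspace of dimension $k$, with $1\le k<n$, and let $v$ be a random unit vector in $V$. Then*

$$\tfrac kn\,D(v\|\sigma)\le D(v|V\,\|\,\sigma_V)+\tfrac1n\,D(V\|\mu).$$

**Proof:** For continuous $f$, put $g=e^{kf/n}$ and $\bar g(V)=\int g\,d\sigma_V$. Applying (3) conditionally on $V$ gives

$$\tfrac kn\mathbf Ef(v)\le D(v|V\,\|\,\sigma_V)+\mathbf E\log\bar g(V).$$

Applying (3) to $V$, and then Theorem 2.1, gives

$$n\,\mathbf E\log\bar g(V)\le D(V\|\mu)+k\log\textstyle\int e^fd\sigma.$$

Combine these and take the supremum over $f$. $\blacksquare$

The factor $1/n$ is the source of the quadratic memory threshold.

Define a reference law $R$ for $(v,A)$ as follows. Draw $v\sim\sigma$, and then draw independent columns from $N(0,(I-vv^T)/n)$. For any set $J$ of fewer than $n$ columns, rotation invariance shows that $\ker A_J^T$ is uniform. It also shows that, given $A_J$, the vector $v$ is uniform on the unit sphere of $\ker A_J^T$.

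The next lemma says that a block of $qn$ columns supplies at most a fraction $q$ of what is known about $v$, up to an error term. This holds however often the block is read.

**Lemma 3.4.** *Let $(v,A)$ have a law $Q$ with $B=D(Q\|R)<\infty$. Run a deterministic protocol in which block $j$ has $q_jn$ columns, $0<q_j<1$. Under $Q$, define*

$$c_t=D(v|\Pi_t\,\|\,\sigma),\qquad \delta_{j,t}=I(v;m_{j,t}\mid\Pi_{t-1}),\qquad e_{j,t}=\sum_{u\le t}\delta_{j,u},$$

*where silent blocks write empty messages. Let $\zeta=B-c_0+(B+C)/n$. Then*

$$e_{j,t}\le q_j\,(c_{t-1}+\delta_{j,t})+\zeta,\tag{7}$$

$$c_t\le c_0+\sum_je_{j,t}+L\zeta.\tag{8}$$

**Proof:** Fix $j$, and let $A_{-j}$ denote the other blocks. Put

$$D_j=D(A_j|v\,\|\,R_{A_j|v}),\qquad J_j=I(A_j;A_{-j}\mid v).$$

Under $R$, the blocks are independent given $v$. The chain rule therefore gives

$$D_j+J_j\le D(A|v\,\|\,R_{A|v})=B-c_0.\tag{9}$$

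List the messages as $w_1,w_2,\dots$, round by round, in any order within a round. Call a message *foreign* if block $j$ did not write it. A foreign message $w_i$ is a function of $A_{-j}$ and $w_{<i}$, so

$$I(A_j;A_{-j}\mid v,w_{<i})=I(A_j;w_i\mid v,w_{<i})+I(A_j;A_{-j}\mid v,w_{\le i}).$$

By the symmetric identity, a message of block $j$ cannot increase this conditional information. Telescoping gives the standard bound (cf. Maurer, 1993)

$$\sum_{i\text{ foreign}}I(A_j;w_i\mid v,w_{<i})\le J_j.\tag{10}$$

To prove (7), put block $j$ first in each round and stop at $Z=(\Pi_{t-1},m_{j,t})$. Let

$$c=D(v|Z\,\|\,\sigma)=c_0+I(v;Z)=c_{t-1}+\delta_{j,t}.$$

The messages of block $j$ contribute $e_{j,t}$ to the chain rule for $I(v;Z)$. They contribute nothing to the chain rule for $I(v;Z\mid A_j)$. A foreign message satisfies

$$I(v;w_i\mid A_j,w_{<i})\le I(v,A_j;w_i\mid w_{<i})=I(v;w_i\mid w_{<i})+I(A_j;w_i\mid v,w_{<i}).$$

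Summing and using (10), we get $I(v;Z\mid A_j)\le c-c_0-e_{j,t}+J_j$.

Let $V=\ker A_j^T$. Under $R$, the law of $v$ given $A_j$ is $\sigma_V$, so

$$D(v|A_j\,\|\,\sigma_V)\le D(Q_{v,A_j}\|R_{v,A_j})=c_0+D_j.$$

Add the last two bounds and use (9). Since $V$ is a function of $A_j$,

$$D(v|V,Z\,\|\,\sigma_V)\le D(v|A_j,Z\,\|\,\sigma_V)\le c-e_{j,t}+B-c_0.$$

Also, $D(V|Z\,\|\,\mu)=D(V\|\mu)+I(V;Z)\le B+C$. Applying Lemma 3.3 conditionally on $Z$ and averaging gives $(1-q_j)c\le c-e_{j,t}+\zeta$, which is (7).

To prove (8), order each round by block index. Then

$$c_u-c_{u-1}=\sum_jI(v;m_{j,u}\mid\Pi_{u-1},m_{<j,u}).$$

The $j$th term is at most

$$I(v,m_{<j,u};m_{j,u}\mid\Pi_{u-1})\le\delta_{j,u}+I(A_j;m_{<j,u}\mid v,\Pi_{u-1}).$$

By (10), the last terms sum over $u$ to at most $J_j\le\zeta$. $\blacksquare$

The Gaussian design has no planted vector, so we construct one from the data. We need the blocks to be nearly independent given $v$, meaning that $B-c_0$ is much smaller than $c_0$.

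**Lemma 3.5.** *Let $\eta\le1/30$ satisfy $\eta^2\gamma n\ge24\log n$, and put $b=\eta\gamma n/2$. Let $\mathcal E$ be an event of probability at least $2/n$ under the Gaussian design. There is a law $Q$ under which $A\in\mathcal E$ and $A^Tv=0$ almost surely, and*

$$D(Q\|R)\le(1+2\eta)b,\qquad \mathbf E\langle v,y\rangle\ge(1-2\eta)\sqrt{2b/n}.$$

**Proof:** Let $G$ be the Gaussian law of $A$. Put $k=\gamma n$ and $\theta=\sqrt{\eta n}$. Draw $A$ from $G$ conditioned on $\mathcal E$ and on $|\,\|r^*\|^2-\gamma\,|\le\eta\gamma$. By (2), this event has probability at least $1/n$, so $D(Q_A\|G)\le\log n$. Next draw a standard Gaussian vector $g$ in $\ker A^T$, and set

$$w=\theta r^*+g,\qquad v=w/\|w\|.$$

We first compare $G$ with the marginal $R_A$. Both are rotation invariant, so $\Lambda=dG/dR_A$ equals the likelihood ratio of their Gram matrices. These are Wishart with $n$ and $n-1$ degrees of freedom.

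By Bartlett's decomposition, the Cholesky factors of $nA^TA$ have independent entries, whose laws differ only on the diagonal. There they are $\chi_{i+1}$ and $\chi_i$ respectively, for $k\le i<n$, with density ratio $u/\mathbf E\chi_i$ at $u$. Since $\operatorname{Var}\chi_i\le1$,

$$\mathbf E_G\Lambda=\mathbf E_R\Lambda^2=\prod_{i=k}^{n-1}\frac{i}{(\mathbf E\chi_i)^2}\le\prod_{i=k}^{n-1}\frac i{i-1}\le n.$$

By (3),

$$D(Q_A\|R_A)=D(Q_A\|G)+\mathbf E_Q\log\Lambda\le2D(Q_A\|G)+\log\mathbf E_G\Lambda\le3\log n.$$

Given $A$, the law of $v$ under $R$ is that of $g/\|g\|$. By data processing, the conditional relative entropy is at most $\theta^2\|r^*\|^2/2\le(1+\eta)b$. Since $3\log n\le\eta b$, the first bound follows.

For the second, fix $A$ and write $\theta r^*=ae$ with $\|e\|=1$. We use the identity

$$\mathbf E\big[\langle w,e\rangle\,h(\|w\|^2)\big]=a\,\mathbf E\,h\big(\chi^2_{k+2}(a^2)\big).$$

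It follows by differentiating $\mathbf Eh(\|w\|^2)$ in $a$, once as a Gaussian integral and once as a Poisson mixture of central chi-squares. Take $h(u)=u^{-1/2}$. Jensen's inequality and $\langle v,y\rangle=\langle v,r^*\rangle$ give

$$\mathbf E[\langle v,y\rangle\mid A]\ge\frac{\theta\|r^*\|^2}{\sqrt{k+2+a^2}}\ge\frac{(1-\eta)\theta\gamma}{\sqrt{(1+2\eta)k}}\ge(1-2\eta)\sqrt{\eta\gamma}.$$

Finally, $\eta\gamma=2b/n$. $\blacksquare$

**Proof (Theorem 3.2):** We begin with a step which applies to any protocol. Suppose that its loss is at most $\ell$ with probability at least $2/n$. Fix a random string for which this still holds, and let $\mathcal E$ be the event that the loss is at most $\ell$. Let $\eta\le1/30$ satisfy

$$\eta^2\gamma n^2\ge C+24n\log n,\tag{11}$$

and take $Q$ from Lemma 3.5.

By (4), $c_0\ge(1-4\eta)b$. By (11), $C/n\le2\eta b$ and $B/n\le\eta b$. Hence

$$c_0\le B\le(1+2\eta)b,\qquad\zeta\le9\eta b.\tag{12}$$

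Under $Q$, we have $\|\hat r\|^2\le\ell$ and $\langle\hat r,v\rangle\ge\langle y,v\rangle-1/n$. Condition (11) implies $1/n\le\eta\sqrt{2b/n}$. Since $\hat r$ is a function of $\Pi_T$, (4) gives

$$(1-3\eta)\sqrt{2b/n}\le\mathbf E\big\langle\hat r,\mathbf E[v\mid\Pi_T]\big\rangle\le\sqrt{2\ell c_T/n}.$$

Therefore

$$\ell\ge(1-6\eta)\,b/c_T.\tag{13}$$

In both parts below, $L=O(1)$ and $C=o(n^2)$, so we may take $\eta\to0$. We assume that a fixed $\ell$ is attained with probability at least $2/n$ for infinitely many $n$, and bound $\ell$ from below.

*Part (a).* Fixing the random string also fixes the schedule. Group together the columns which belong to exactly the same batches. For a fixed $q\in(0,1/2)$, cut these at most $2^T$ groups into blocks of at most $qn$ columns. In round $t$, each block in the batch writes the sum of its increments. This simulates the algorithm with $C\le LTM$.

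Suppose that block $j$ last spoke in round $t_j\le t$. Since $\delta_{j,t_j}\le e_{j,t_j}$, (7) gives

$$e_{j,t}\le\frac{q_jc_{t_j-1}+\zeta}{1-q}.$$

Blocks which have not spoken have $e_{j,t}=0$. At most $P$ columns share any value of $t_j$, there are $KP$ columns in all, and $c_t$ is nonnegative and nondecreasing. So (8) and (12) give

$$c_t\le(1+o(1))\,b+\frac{P}{(1-q)n}\sum_{u=\max(0,t-K)}^{t-1}c_u.\tag{14}$$

Comparing with (5), we get $c_T\le(1+o(1))\,b\,s_T(\alpha/(1-q),K)$. Apply (13), and let $n\to\infty$ and then $q\to0$. This gives $\ell\ge1/s_T(\alpha,K)$. Theorem 3.1 supplies the matching algorithm.

*Part (b).* Fix a large $K$. Cut the stream into $K$ consecutive blocks of at most $P=\lceil d/K\rceil$ columns. At each visit, a block writes the state reached after its last column. This is a protocol with $T=pK$ and $C=pKM$. The derivation of (14) applies with $q=P/n$. Hence $\ell\ge1/s_{pK}(\alpha_K,K)$, where $\alpha_K=\beta/(K-\beta)$.

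Conversely, a streaming algorithm can run Alg. 1 by accumulating increments and ignoring the last $d\bmod K$ columns. Its loss tends to $1/s_{pK}(\beta/K,K)$.

The generating function of (5) is $1/(1-(1+\alpha)z+\alpha z^{K+1})$, so

$$s_t(\alpha,K)=\sum_{0\le i\le t/(K+1)}\binom{t-iK}{i}(-\alpha)^i(1+\alpha)^{t-i(K+1)}.$$

If $t=pK$, $K\to\infty$ and $K\alpha\to\beta$, this sum converges term by term to (1). Both bounds therefore tend to $1/S_\beta(p)$. $\blacksquare$

### 3.2. The Exact Price of Parallelism

The table evaluates Theorem 3.2 at $\beta=1/2$. With unlimited memory, a solver could store $A$ and reach the optimum $0.5$ in one pass.

| Optimal loss | 1 pass | 2 passes | 3 passes |
|---|---|---|---|
| Streaming | 0.607 | 0.528 | 0.508 |
| $P=d/2$ | 0.640 | 0.551 | 0.520 |
| $P=d$ | 0.667 | 0.571 | 0.533 |

The theorem also gives a speedup law. Write $\gamma=1-\beta$, and let $\nu>0$ solve $\alpha\sum_{i=1}^Ke^{\nu i}=1$. The sequence $u_t=1-\gamma s_t$ equals $1$ for $t<0$ and satisfies $u_t=\alpha\sum_{i=1}^Ku_{t-i}$ for $t\ge0$. Induction gives

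$$e^{-\nu(t+K)}\le u_t\le e^{-\nu t}.$$

So coming within a factor $1+\epsilon$ of the optimum takes $\nu^{-1}\log(1+1/\epsilon)$ iterations, up to an additive $K$.

Now let $\beta\to1$, after $n\to\infty$ and with $K$ and $\epsilon$ fixed. Then $\nu\sim2\gamma/(K+1)$ and $\kappa\sim16/\gamma^2$. The optimal number of iterations is therefore

$$T\sim\frac{\sqrt\kappa}{8}\Big(\frac dP+1\Big)\log\Big(1+\frac1\epsilon\Big).$$

The term $d/P$ is the linear speedup. The additional $1$ is the unavoidable cost of interference between parallel updates.

### 3.3. Beyond $d<n$

For $d\ge n$, the same formulas hold when the columns lie in an unknown hyperplane which nearly contains $y$.

**Theorem 3.6.** *Let $d/n\to\beta\ge1$, and let $M$ be as in Theorem 3.2. Choose $\eta\to0$ with $\eta^3n^2/M\to\infty$. Draw $g\sim N(0,I_n)$, and set $w=\sqrt{\eta n}\,y+g$ and $v=w/\|w\|$. Draw the columns independently from $N(0,(I-vv^T)/n)$. Then both conclusions of Theorem 3.2 hold.*

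**Proof:** The component of $y$ along $v$ tends to zero in probability, and Alg. 1 leaves it unchanged. The proof of Theorem 3.1 applies inside $v^\perp$, since it did not use $\beta<1$.

For the lower bounds, only Lemma 3.5 needs replacing, with $\gamma$ set to $1$ in $b$ and in (11). Gaussian concentration gives, with probability at least $1-1/n$,

$$|\langle g,y\rangle|\le3\sqrt{\log n},\qquad\|w\|\le\sqrt{(1+\eta)n}+3\sqrt{\log n}.$$

Let $Q$ be the law of $(v,A)$ conditioned on this event and on $\mathcal E$. Since $\eta^3n/\log n\to\infty$, we have $\langle v,y\rangle\ge(1-2\eta)\sqrt\eta$ under $Q$ for large $n$.

On the same event, the log likelihood ratio of $w$ against a standard Gaussian is $b+\sqrt{\eta n}\,\langle g,y\rangle\le(1+\eta)b$. Conditioning adds at most $\log n\le\eta b$. Data processing gives $D(Q\|R)\le(1+2\eta)b$. $\blacksquare$

## 4. The Memory Wall for the Lasso

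We now let the condition number and the number of passes grow with $n$. The bound holds even for two machines which each store half of the columns.

**Theorem 4.1.** *Consider the Gaussian design with even $d<n$. Two machines hold $d/2$ columns each and alternate $T\ge1$ messages totaling $C$ bits. Put*

$$\omega=\frac{1-\gamma}{1+\gamma},\qquad\eta=\sqrt{\frac{C+24n\log n}{\gamma n^2}}.$$

*If $\eta\le1/30$, then with probability at least $1-2/n$ the loss exceeds*

$$(1-26\eta)\,\frac{\gamma}{1-\omega^T}.$$

**Proof:** Suppose that the loss is at most $\ell$ with probability at least $2/n$, so that (12) and (13) apply. One block speaks per round. Hence $c_t=c_0+e_{1,t}+e_{2,t}$, and $c_{t-1}+\delta_{j,t}=c_t$ for the speaker $j$.

Put $q=(1-\gamma)/2$ and $b'=c_0+2\zeta\le(1+20\eta)b$. Applying (7) at each block's last message gives

$$c_1\le b'+qc_1,\qquad c_t\le b'+q(c_t+c_{t-1})\quad(t\ge2).$$

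Since $\omega=q/(1-q)$, induction gives $c_t\le b'(1-\omega^t)/\gamma$. Now use (13) and $(1-6\eta)/(1+20\eta)>1-26\eta$. $\blacksquare$

**Corollary 4.2.** *There is an absolute constant $c_*>0$ with the following property. Consider the Gaussian design with even $d$ and $0<\gamma\le1/2$, and let*

$$0<\epsilon\le c_*,\qquad n\log n\le M\le c_*\epsilon^3\gamma^2n^2,\qquad0\le\lambda\le\frac{\epsilon\gamma^2}{8\sqrt d}.$$

*With probability at least $1-1/n$, we have $\rho\le4$ and $\kappa\le64/\gamma^2$. Any streaming algorithm which outputs $x$ with $F(x)\le(1+\epsilon)\min F$, with probability at least $1/2$, makes at least $c_*\gamma^{-1}\log(1/\epsilon)$ passes.*

**Proof:** The hypotheses give $\gamma^2n\ge(\log n)/(c_*\epsilon^3)$. The singular values of $A$ lie within $\sqrt{d/n}+t$ of $1$ with probability at least $1-2e^{-nt^2/2}$ (Davidson & Szarek, 2001). Taking $t=\gamma/4$ places them in $[\gamma/4,2]$ and proves the first claim. By (2), also $\|r^*\|^2\le(1+\epsilon)\gamma$ with probability at least $1-1/n$.

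On these events, the least-squares solution has $L_1$ norm at most $4\sqrt d/\gamma$. Thus $2\min F\le(1+2\epsilon)\gamma$. A successful output then satisfies $\|y-Ax\|^2\le(1+4\epsilon)\gamma$ and $\|x\|\le8/\gamma$.

Two machines simulate $p$ passes with $2p$ messages of $M$ bits. In two further messages of $O(n\log n)$ bits, they send their parts of $Ax$, rounded. This protocol has loss at most $(1+5\epsilon)\gamma$ with probability at least $1/2-2/n>2/n$.

We may assume $p\le\gamma^{-1}\log(1/\epsilon)$. Then

$$\eta^2=O\big(M\log(1/\epsilon)/(\gamma^2n^2)\big),$$

so $\eta\le\epsilon$ when $c_*$ is small. Theorem 4.1 now gives $\omega^{2p+2}\le31\epsilon$. Since $\omega\ge e^{-4\gamma}$, we obtain $8\gamma(p+1)\ge\log(1/(31\epsilon))$. This proves the claim for small $c_*$. $\blacksquare$

Accelerated proximal gradient (Nesterov, 2013) solves these instances in $O(\sqrt\kappa\log(\kappa/\epsilon))$ passes while storing $O(n)$ numbers. So the corollary is tight up to a constant when $\epsilon\le\gamma$, and up to a factor $\log\kappa$ otherwise.

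## 5. Discussion

The memory wall which Shotgun meets is a property of the problem. On Gaussian least squares, coordinate descent with one momentum term extracts as much from each pass as any algorithm with subquadratic memory. The reason is Lemma 3.4: a block can only amplify what is already known, by a factor set by its size.

Our results have three main limits. First, the exact constants concern least squares, and the Lasso bound covers only small $\lambda$. The optimal curve under strong regularization remains open, as does the unplanted Gaussian design with $d\ge n$. Second, we do not treat data-dependent schedules, or sequential algorithms which reshuffle between passes. Third, when $\kappa$ grows with $n$, Corollary 4.2 stops at memory of order $n^2/\kappa$, and we do not know how much a larger cache can help.
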